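# Optical Buffers With a Limited Number of Recirculations: Reordering Gives Doubly Exponentially Small Loss Under I.I.D. Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optical packet switch resolves contention by sending packets through fiber delay lines, and signal degradation limits how often this can be done. With $M$ fibers and a fixed limit of $k$ recirculations, a FIFO multiplexer has buffer size $O(M^k)$. We ask how small the loss probability can be if the switch may reorder packets and leave its outputs idle. Fix a switch with $N\ge2$ inputs and any number of outputs. Suppose that the traffic is i.i.d. over time, every output has load below one, and all inputs can contend for one output. For fixed $k$, we prove that the optimal loss probability over all fiber delays and routing policies is

$$\exp\!\big(-(\beta_k+o(1))^M\big),\qquad \beta_k=\frac{(1+u)^{1+u}}{u^u},\quad u=\frac1{N^{1/k}-1}.$$

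For two inputs and one recirculation, $\beta_1=4$. In contrast, every FIFO or non-idling construction has loss probability at least $\exp(-O(M^k))$. Our constructions are causal. All but a vanishing fraction of their packets leave exactly when they would leave an infinite FIFO buffer, and the difference in mean delay also vanishes. We further determine the order of the double logarithm of the optimal loss probability for every $k$, including $k=\infty$. Finally, for arbitrary traffic with a fixed rate below one and burstiness $B$, one recirculation and $\Theta(\log B)$ fibers suffice to avoid all loss, and this order is optimal.

**Index Terms:** Fiber delay lines, loss probability, online matching, optical buffers, packet switching, recirculations, sumsets.

## I. Introduction

When several optical packets request one output at the same time, all but one must wait. They can wait without electronic conversion in a system of crossbar Switches and fiber Delay Lines (SDL) [1], [2]. The theory of such systems has concentrated on the exact emulation of queues, including FIFO multiplexers [3], [4], FIFO queues [5], and priority queues [6], [7]. For example, $M$ fibers give a 2-to-1 FIFO multiplexer with buffer size $2^M-1$ [3], [4].

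That multiplexer sends some packets through all $M$ fibers, and each pass adds attenuation and noise. Cheng, Chang, Yang, Chao, Lee, and Lien [8] therefore allowed only $k$ recirculations per packet. They proved that, for their self-routing scheme, optimal fiber delays are greedy, and Huang and Cheng [9] identified these delays. For fixed $k$ the resulting buffer size is $\Theta(M^k)$. No other routing scheme improves this order, because only $\binom{M+k}{k}$ delays can be formed.

The purpose of the buffer, however, is to avoid losing packets. In this paper we minimize the loss probability directly, without requiring exact emulation.

The system is a crossbar switch with $N\ge2$ inputs, $L\ge1$ outputs, and $M$ feedback fibers with positive integer delays $d_1,\ldots,d_M$. It starts empty in slot $0$. Each input brings at most one packet per slot. Every packet at the switch is sent to its output, sent into a fiber, or discarded. Each output and each fiber accepts at most one packet per slot, and a packet may enter fibers at most $k$ times. Packets are not copied. A *construction* consists of the delays and a causal routing policy.

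Except in Section IV, we assume the following.

**(T)** The arrival patterns in different slots are i.i.d. Every output receives on average at most $\rho<1$ packets per slot. With probability $p>0$ a slot is *full*, meaning that all $N$ inputs bring a packet for output 1.

Uniform Bernoulli traffic with positive load below one satisfies (T). We regard $N$, $L$, and the traffic distribution as fixed. The *loss probability* is the upper limit, as $t\to\infty$, of the expected number of arrivals before $t$ that are never delivered, divided by the expected number of arrivals before $t$. Let $P^*(M,k)$ be its infimum over all constructions. Define

$$g(x)=(1+x)\ln(1+x)-x\ln x,\qquad u=\frac1{N^{1/k}-1},\qquad \beta_k=e^{g(u)}.$$

Our main result is that, under (T) and for every fixed $k$,

$$\lim_{M\to\infty}\Big(\ln\frac1{P^*(M,k)}\Big)^{1/M}=\beta_k. \tag{1}$$

The limit depends neither on the load nor on the number of outputs. Table I gives some values.

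| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $N=2$ | 4 | 7.88 | 11.79 | 15.71 |
| $N=4$ | 2.12 | 4 | 5.93 | 7.88 |
| $N=16$ | 1.28 | 2.12 | 3.05 | 4 |

*Table I. The base $\beta_k$ in (1).*

For two inputs and one output, the multiplexers of [8], [9] have loss probability $\exp(-\Theta(M^k))$. Those of [3], [4], with no limit on recirculations, have loss probability $\exp(-\Theta(2^M))$. By (1), a single recirculation achieves $\exp(-(4+o(1))^M)$. The price is that a vanishing fraction of the packets is reordered and that outputs occasionally idle. We prove that both are necessary.

Nonuniform delays and reservation of output slots have been studied through simulation and queueing models [1], [10]–[12]. Varvarigos [13] gave lossless multistage switches for smooth traffic. We know of no earlier doubly exponential loss bound with a bounded number of recirculations, and of no earlier determination of the limit (1). Doubly exponential tails are familiar from balanced allocations [14], but there each item receives independent choices. Here all packets choose among translates of one set.

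Our proofs use several known ideas. The reservation rule is the critical-set method of Friedman and Pippenger [15] and Feldman, Friedman, and Pippenger [16], and Section IV uses it in the manner of Haxell [17]. Lemmas 2 and 9 are forms of Macaulay's theorem [18], which Eliahou and Mazumdar [19] applied to sumsets. We prove both, the first by an induction modeled on Frankl's [20]. Lemma 3 uses Han's entropy inequality [21]. Lemma 4 applies the local lemma to connected sets, as in Bilu and Linial [22].

Section II gives a class of reservation constructions and bounds their loss and delay. Section III proves the converse bounds and obtains (1). Section IV treats worst-case traffic, and Section V concludes. The lemmas are proved in the appendices.

## II. A Class of Reservation Constructions

For sets $X$ and $Y$, write $X+Y=\{x+y:x\in X,\ y\in Y\}$. Let $jX$ be the set of sums of $j$ elements of $X$, with repetitions allowed. If $S=\{0,d_1,\ldots,d_M\}$, then packets arriving in a set $X$ of slots can depart only in $X+kS$.

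Consider $N=2$, $k=1$, and $M=3$. With delays $(1,2,3)$, four consecutive full slots bring eight packets that can reach only seven departure slots. With delays $(1,10,100)$, two arrival slots share at most one departure slot. Hence any $j\le5$ arrival slots reach at least $4j-\binom j2\ge2j$ departure slots. Widely spaced delays thus make the smallest obstruction larger. To profit from this, we must assign departure slots without knowing future arrivals, avoid collisions in the fibers, and carry the ordinary load at the same time.

We now describe the constructions. Fix $\rho'\in(\rho,1)$ and a positive integer $K$ with $1+2/K\le1/\rho'$. The parameters are integers $w\ge1$, $b>k$, and $n\ge2$. Put

$$Q=\lceil M^{3/4}\rceil,\qquad m=KQ,\qquad G=\Big\lfloor\frac{M-Lm}{w+1}\Big\rfloor,\qquad R=\binom{k+w}{w}.$$

Each output has its own *short* fibers, with delays $1,\ldots,m-1$. All outputs share $G$ groups of *long* fibers, where group $a$ has delays

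$$D_a=\{m\,b^{a(w+1)+j}:0\le j\le w\},\qquad 0\le a<G.$$

Any remaining fibers are unused. Since $b>k$, each of the $R$ elements of $kD_a$ determines its summands. All elements of $kD_a$ are smaller than all elements of $kD_{a+1}$.

A *source* is a pair $(t,\nu)$ consisting of a slot and an input. We order sources lexicographically. A *route* of group $a$ consists of a source $(t,\nu)$ and a delay $z\in kD_a$. It traverses the $k$ fibers that make up $z$ in nondecreasing order of delay, and it ends in slot $t+z$. Two distinct routes *conflict* if they enter the same fiber in the same slot.

A *table* $\Gamma$ is a set of pairwise nonconflicting routes, fixed in advance. We view it as a bipartite graph between sources and slots, and write $\Gamma(X)$ for the set of neighbors of a set $X$ of sources.

Each output keeps its own set $U$ of all slots *booked* so far through long routes. The *surplus* of a set $X$ of sources is

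$$\sigma(X)=|\Gamma(X)\setminus U|-|X|.$$

Packets are handled in the order of their sources. A packet at $v=(t,\nu)$ is treated by its output as follows.

- **(R1)** If some slot in $[t,t+m-1]$ is not yet assigned to a packet, the packet takes the earliest one, directly or through a short fiber. Otherwise it *overflows* and is treated by (R2).
- **(R2)** A slot $y\in\Gamma(v)$ is *admissible* if $y\notin U$ and, after $y$ is added to $U$, every set of at most $n$ sources later than $v$ has nonnegative surplus. The packet books the earliest admissible slot and follows the corresponding route. If there is no admissible slot, it is discarded.

We call this a *reservation construction*. It is causal, and it uses at most $k$ recirculations. A slot booked at time $t$ is at least $t+m$, so (R1) has not assigned it, and later applications of (R1) avoid it. Hence there are no collisions at the outputs or in the short fibers. The table excludes collisions in the long fibers.

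To measure delay, feed the same arrivals to an ideal switch with an infinite FIFO buffer at each output, serving packets in source order. If a packet arrives at $v$ and is delivered, let $\xi_v$ be the absolute difference between its delays in the two systems. Otherwise let $\xi_v=0$.

**Theorem 1.** *Assume (T).*

*(i) Fix $k\ge1$ and $1<\gamma<\beta_k$. For all sufficiently large $M$, there is a reservation construction with fiber delays $e^{O(M)}$ and loss probability at most $\exp(-\gamma^M)$, such that*

$$\sup_v\mathbb E\,\xi_v\le\exp(-\Omega(M^{3/4})). \tag{2}$$

*(ii) Fix an integer $w>6N$. For all sufficiently large $M$ and all $k$ with $2w\le k\le M^{1/(20w)}-1$,*

$$\ln\ln\frac1{P^*(M,k)}\ge\frac{w-6N}{w+2}\,M\ln\frac kw.$$

Since $\xi_v$ is an integer, (2) also bounds the probability that a delivered packet misses its ideal departure slot.

The proof rests on five lemmas. The first two count reachable slots. Let $E$ be the set of the $w+1$ standard basis vectors of $\mathbb Z^{w+1}$.

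**Lemma 2.** *Let $X\subset\mathbb Z^{w+1}$ be finite and nonempty, and let $r\ge0$ be the largest integer with $\binom{w+r}{w}\le|X|$. Then*

$$|X+kE|\ge\Big(1+\frac w{r+k+1}\Big)^k|X|.$$

**Proof.** See Appendix A. ∎

**Lemma 3.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and nonincreasing. Suppose that $|X+kE|\ge|X|\Psi(\ln|X|)$ for every finite nonempty $X\subset\mathbb Z^{w+1}$. Then every finite nonempty set $T$ of slots satisfies*

$$\frac1G\sum_{a=0}^{G-1}|T+kD_a|\ge|T|\left(\Psi\Big(\frac{\ln|T|}G\Big)-\frac{Rk(w+1)}b\right).$$

**Proof.** See Appendix B. ∎

The next lemma removes all conflicts at almost no cost in expansion. This is possible because Lemma 3 bounds an average over the groups, so that many different routes contribute to the expansion.

**Lemma 4.** *Fix $w$ and $0<\eta\le1$. Let $M$ be sufficiently large, independently of $k$, $b$, and $n$, and let $R\le M^{1/20}$. Suppose that*

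$$\frac1G\sum_{a=0}^{G-1}|T+kD_a|\ge(1+2\eta)N|T|\qquad\text{whenever }|T|\le n. \tag{3}$$

*Then there is a table $\Gamma$ such that*

*(i) $|\Gamma(X)|\ge(1+\eta)|X|$ for every set $X$ of at most $n$ sources;*

*(ii) every source has at least $M^{1/3}$ routes in the groups $a<\sqrt M$.*

**Proof.** See Appendix C. ∎

When (R2) is applied to $v$, call a set $X$ *tight* if it consists of at most $n$ sources later than $v$ and $\sigma(X)=0$. The empty set is tight.

**Lemma 5.** *Let $\Gamma$ be any bipartite graph with finite degrees between sources and slots, with $|\Gamma(X)|\ge|X|$ for every set $X$ of at most $n$ sources. Starting from $U=\emptyset$, apply (R2) to an increasing sequence of sources. When a source $v$ is handled, there is a tight set $X$ such that $\{v\}\cup X\cup\Gamma(X)$ is connected and one of the following holds:*

*(i) $|X|>n/2$;*

*(ii) $v$ has an admissible slot, and all inadmissible slots in $\Gamma(v)$ belong to $U\cup\Gamma(X)$.*

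**Proof.** See Appendix D. ∎

The last lemma shows that a large connected set rarely contains many booked slots. It allows for cascades in which one booking causes further overflows.

**Lemma 6.** *Fix $w$ and $0<\eta\le1$. There is $c>0$ such that the following holds for all sufficiently large $M$ and every reservation construction with $R\le M^{1/20}$. Let $v$ be a source and let $s\ge1$. The probability that a packet at $v$ overflows, and that at this moment some connected vertex set $W\ni v$ of $\Gamma$ satisfies*

$$s\le|W|\le\frac3\eta\big(|W\cap U|+1\big), \tag{4}$$

*is at most $e^{-cQs}$. Here $U$ belongs to the output of that packet.*

**Proof.** See Appendix E. ∎

**Proof of Theorem 1.** We first give the argument common to both parts. Fix $w$ and $\eta$, and assume $R\le M^{1/20}$. Suppose that $\Psi$ is as in Lemma 3 and that $\Psi(z_0)\ge(1+3\eta)N$ for some $z_0\ge\ln2$. Take

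$$b=\lceil Rk(w+1)/\eta\rceil,\qquad n=\lfloor e^{Gz_0}\rfloor.$$

Lemma 3 gives (3), so we may use the table of Lemma 4.

Suppose that a packet at $v$ overflows. Take $X$ from Lemma 5 and put

$$W=\{v\}\cup X\cup\Gamma(X)\cup(\Gamma(v)\cap U). \tag{5}$$

This set is connected. Since $X$ is tight, $|W\setminus U|=1+2|X|$, and Lemma 4(i) gives

$$|W\cap U|\ge|\Gamma(X)|-|X|\ge\eta|X|.$$

Thus $W$ satisfies the right inequality in (4). If the packet is discarded, then Lemma 5(i) holds and $|W|>n/2$. By Lemma 6, each source therefore loses a packet with probability at most $e^{-cQn/2}$. At least $Np$ packets arrive per slot on average. For large $M$, the loss probability is consequently at most

$$p^{-1}e^{-cQn/2}\le e^{-2n}\le\exp(-e^{Gz_0}). \tag{6}$$

It remains to choose $\Psi$ and $z_0$.

(i) The function $g$ is an increasing concave bijection of $[0,\infty)$, and hence it is subadditive. Define $\Phi$ on $(0,\infty)$ by $\Phi(g(x))=(1+1/x)^k$. Then $\Phi$ is strictly decreasing and $\Phi(g(u))=N$. Moreover,

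$$(\ln\Phi)'(g(x))=-\frac k{(1+x)\,x\ln(1+1/x)}$$

increases with $x$. Thus $\ln\Phi$ is convex, and so is $\Phi$.

The standard entropy estimate for binomial coefficients [23, Ch. 10] gives $\binom{w+r}w\ge e^{wg(r/w)}/\sqrt{8w}$. With $X$ and $r$ as in Lemma 2, it follows that

$$g\Big(\frac{r+k+1}w\Big)\le\frac{\ln|X|}w+\delta_w,\qquad \delta_w=g\Big(\frac{k+1}w\Big)+\frac{\ln(8w)}{2w}.$$

By Lemma 2, we may take $\Psi(z)=\Phi(z/w+\delta_w)$.

Choose $h$ with $\ln\gamma<h<g(u)$. Since $\delta_w\to0$, we can fix $w$ such that

$$h+\delta_w<g(u),\qquad \frac{hw}{w+1}>\ln\gamma,\qquad hw\ge\ln2.$$

For $z_0=hw$ we have $\Psi(z_0)>N$, so a suitable $\eta$ exists. Also $Gz_0\ge M\ln\gamma$ for large $M$, and (6) gives the loss bound. Here $R$ and $b$ are constants, so the fiber delays are $e^{O(M)}$. The bound (2) is proved in Appendix F.

(ii) We have $R\le(k+1)^w\le M^{1/20}$. Put $z_1=w\ln(k/w)$. If $\ln|X|<z_1$, then $|X|<\binom{w+k}w$, so $r\le k-1$ in Lemma 2. That lemma then gives $|X+kE|\ge(w/2)|X|$. We may therefore take

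$$\Psi(z)=\frac w2\max\Big\{0,1-\frac z{z_1}\Big\},\qquad z_0=(w-6N)\ln\frac kw,\qquad\eta=\frac12,$$

for which $\Psi(z_0)=3N$. Since $G\ge M/(w+2)$ for large $M$, (6) proves the claim. ∎

## III. Reservation Constructions Attain the Optimal Base

Call a construction *FIFO* if the delivered packets of each output leave in the order of their arrival slots. Call it *non-idling* if an output transmits whenever the system keeps a packet for that output.

**Theorem 7.** *Assume (T), and let $P$ be the loss probability of any construction with $M$ fibers and at most $k$ recirculations. The following bounds hold even if the policy knows all future arrivals.*

*(i) For finite $k$, $P\ge p^x/(Nx)$ with $x=\beta_k^M$.*

*(ii) For every $k\le\infty$, $P\ge p^x/(Nx)$ with $x=(e(M+1))^M$.*

*(iii) If $k$ is finite and the construction is FIFO or non-idling, then $P\ge\min\{p,1-\rho\}^x/(Nx)$ with $x=4\binom{M+k}k$.*

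Together with Theorem 1, this gives the main result and its counterpart for growing $k$.

**Corollary 8.** *Assume (T), and let $M\to\infty$.*

*(i) For fixed $k$, $P^*(M,k)=\exp(-(\beta_k+o(1))^M)$.*

*(ii) If $k\to\infty$ and $\ln k=o(\ln M)$, then $\ln\ln(1/P^*(M,k))=(1+o(1))M\ln k$.*

*(iii) Uniformly for $1\le k\le\infty$,*

$$\ln\ln\frac1{P^*(M,k)}=\Theta\big(M\ln(1+\min\{k,M\})\big).$$

**Proof.** Part (i) follows from Theorem 1(i) and Theorem 7(i). Since $\beta_k\le e(1+u)\le e(1+k/\ln2)$, Theorem 7(i)–(ii) gives the upper bounds in (ii) and (iii). The lower bound in (ii) follows from Theorem 1(ii) with $w$ arbitrarily large.

For the lower bound in (iii), take $w=7N$ and note that $P^*$ is nonincreasing in $k$. If $k<w^2$, use Theorem 1(i) with one recirculation. Otherwise use Theorem 1(ii) with $k'=\min\{k,\lfloor M^{1/(20w)}\rfloor-1\}$. For large $M$ we have $k'\ge w^2$, so $\ln(k'/w)\ge\frac12\ln k'=\Omega(\ln(1+\min\{k,M\}))$. ∎

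Theorem 7 depends on one lemma, which holds regardless of coincidences among sums of delays.

**Lemma 9.** *For $S=\{0,d_1,\ldots,d_M\}$ and every integer $r\ge0$,*

$$|rS|\le\binom{M+r}M,\qquad |(r+1)S|\le\Big(1+\frac M{r+1}\Big)|rS|.$$

**Proof.** See Appendix G. ∎

**Proof of Theorem 7.** Suppose that an arrival pattern on a set of at most $x$ slots has probability at least $\theta$. Suppose also that every translate of it forces the loss of a packet arriving in those slots. Each lost packet is counted by at most $x$ translates, and at most $N$ packets arrive per slot. Hence $P\ge\theta/(Nx)$. We exhibit such a pattern in each case.

(i) Let $r=\lfloor uM\rfloor$, and let every slot of $X=rS$ be full. Since $r+1>uM$, Lemma 9 gives

$$|X+kS|<(1+1/u)^k|X|=N|X|.$$

There are fewer reachable departure slots than packets, so a packet is lost. Finally, $\binom{M+r}M(1+u)^{-M}(1+1/u)^{-r}$ is a binomial probability. Therefore

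$$|X|\le(1+u)^M(1+1/u)^r\le\beta_k^M.$$

(ii) Let $r=M^2$, and let every slot of $X=rS$ be full. By Lemma 9, $|X|\le(e(M+1))^M$ and $|(X+S)\setminus X|<|X|/M$. A delivered packet that arrives in $X$ either departs in $X$ or at some time emerges from a fiber in a slot of $(X+S)\setminus X$. At most $M$ packets emerge per slot. Thus fewer than $2|X|$ of the $N|X|$ packets are delivered.

(iii) Put $J=\binom{M+k}k\ge|kS|$. For a FIFO construction, take $J+1$ consecutive full slots. If none of their packets is lost, the largest delay among the packets of a slot increases strictly from each slot to the next. This produces $J+1$ distinct elements of $kS$, which is impossible.

For a non-idling construction, take a window of $3J$ consecutive slots ending at $y$. Let no packet for output 1 arrive in $y-kS$, and let all other slots of the window be full. Output 1 cannot transmit in slot $y$, so it keeps no packet then. At least $4J$ of its packets arrived in the window and at most $3J$ left, so one was lost. The pattern specifies at most $4J$ slots, each with probability at least $\min\{p,1-\rho\}$. ∎

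## IV. One Recirculation Suffices for Worst-Case Traffic Below Full Load

We now drop (T). Following Cruz [24], call the traffic *$(\rho,B)$-constrained* if, for every $\ell$, each output receives at most $\rho\ell+B$ packets in any $\ell$ consecutive slots.

**Theorem 10.** *Let $0<\varepsilon<1$ and $B\ge1$, and put $H=\lceil8B/\varepsilon\rceil$.*

*(i) There is a construction with one recirculation and $O(N^2\varepsilon^{-2}\ln H)$ fibers that delivers every packet within $2H$ slots, for all $(1-\varepsilon,B)$-constrained traffic.*

*(ii) If a construction with $k<\infty$ is lossless for all such traffic, then $B<N\beta_k^M$.*

*(iii) If a construction with $k<\infty$ is lossless for all $(1,B)$-constrained traffic, then $B<\binom{M+k}k$.*

For fixed $N$ and $k$, the required number of fibers is therefore $\Theta(\log B)$ at any fixed rate below one, and $\Omega(B^{1/k})$ at rate one.

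**Proof.** (i) Put $\mu^2=\varepsilon^2/(16N)$. As in Alon and Roichman [25], choose $q=O(\mu^{-2}\ln H)$ residues $s_1,\ldots,s_q\in\{0,\ldots,H-1\}$ such that

$$\Big|\frac1q\sum_{j=1}^qe^{2\pi\mathrm i\,\ell s_j/H}\Big|\le\mu\qquad\text{for }1\le\ell<H.$$

A random choice succeeds with positive probability, by Hoeffding's inequality and a union bound.

Divide time into frames of $H$ slots. Let $\Gamma$ join a source in position $x$ of a frame to the positions $x+s_j\bmod H$ of the next frame. The required delay is positive and equals $s_j$ or $s_j+H$. Give each input its own fibers with these delays. This uses at most $2Nq$ fibers and excludes collisions in them.

For nonempty $T\subset\mathbb Z_H$, put $f(y)=q^{-1}|\{j:y-s_j\in T\}|$. Then $\sum f=|T|$, and Parseval's identity gives $\sum f^2\le|T|^2/H+\mu^2|T|$. By the Cauchy–Schwarz inequality, the support of $f$ has at least $|T|/(\mu^2+|T|/H)$ elements. A set $X$ of sources in one frame occupies at least $|X|/N$ positions, so

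$$|\Gamma(X)|\ge\frac{|X|}{\varepsilon^2/16+|X|/H}. \tag{7}$$

Route every packet by (R2), separately for each output and each frame, with $n=\lceil\varepsilon H/4\rceil$. We have $2\le n\le3\varepsilon H/8$, so (7) gives the hypothesis of Lemma 5. The traffic constraint gives $|U|\le(1-7\varepsilon/8)H$. If $n/2<|X|\le n$, then (7) yields

$$|\Gamma(X)|\ge\frac H{1+\varepsilon/2}>(1-\varepsilon/2)H\ge|U|+|X|.$$

No such set is tight. By Lemma 5, every packet has an admissible slot.

(ii) The pattern in the proof of Theorem 7(i) forces a loss with at most $N\beta_k^M$ packets in total.

(iii) Choose slots $y_1<y_2<\cdots$ sufficiently far from $0$ and from one another, and send packets only to output 1. Send none in the slots of $y_j-kS$, two in each of the $|kS|$ slots following $y_j$, and one in every other slot. The number of arrivals before $t$ always lies between $t-|kS|$ and $t$. Hence this traffic is $(1,|kS|)$-constrained.

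The output is idle in every slot $y_j$, so without loss the backlog would be unbounded. The fibers hold only finitely many packets. A lossless construction must therefore have $B<|kS|\le\binom{M+k}k$. ∎

## V. Conclusion

Under (T), we determined the base of the doubly exponential decay of the optimal loss probability for every fixed number of recirculations, and the order of its double logarithm for every number of recirculations. The polynomial buffer sizes in [8], [9] reflect the requirements of FIFO order and non-idling. Relaxing both, while changing the departure times of a vanishing fraction of packets, removes this limitation.

The results are asymptotic, and the values of $M$ required by the proofs are very large. The tables are obtained nonconstructively, and we have not given an efficient test of admissibility. It remains open to attain $\beta_k$ with an efficient policy, to minimize the total fiber length at the same time, and to find the leading constant for $k=\infty$.

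## Appendix A: Proof of Lemma 2

Let $\varphi_w$ be the piecewise linear function on $[-1,\infty)$ that interpolates $\varphi_w(-1)=0$ and $\varphi_w(j)=\binom{w+j}w$ at the integers $j\ge0$. Pascal's identity gives $\varphi_w(x)=\varphi_w(x-1)+\varphi_{w-1}(x)$ for $x\ge0$.

Define $F_w$ on $[0,\infty)$ by $F_w(\varphi_w(x))=\varphi_w(x+1)$. Its successive slopes are $(w+j)/(j+1)$ for $j=0,1,\ldots$, so it is increasing and concave. Let $\Delta=\{0,e_1,\ldots,e_w\}$. We claim that

$$|X+\Delta|\ge F_w(|X|)\qquad\text{for every finite nonempty }X\subset\mathbb Z^w. \tag{8}$$

We use induction on $w$ and then on $|X|$. The case $w=1$ holds because $F_1(s)=s+1$. For $w\ge2$, write $|X|=\varphi_w(x)$ with $x\ge0$, and put $s_0=\varphi_{w-1}(x)\le|X|$. Let $X_0$ consist of the points of $X$ with the smallest last coordinate, and let $X'=X\setminus X_0$. The lowest layer of $X+\Delta$ has at least $F_{w-1}(|X_0|)$ points. It is disjoint from both $X+e_w$ and $X'+\Delta$.

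*Case 1: $|X_0|\ge s_0$.* Counting the lowest layer and $X+e_w$ gives

$$|X+\Delta|\ge\varphi_{w-1}(x+1)+\varphi_w(x)=\varphi_w(x+1).$$

*Case 2: $|X_0|<s_0$.* Now $X'$ is nonempty, and $|X+\Delta|\ge f(|X_0|)$, where $f(s)=F_{w-1}(s)+F_w(|X|-s)$. This function is concave on $[0,s_0]$, with $f(0)=1+\varphi_w(x+1)$ and $f(s_0)=\varphi_w(x+1)$. This proves (8).

Iterating (8) gives $|X+k\Delta|\ge\varphi_w(x+k)$. With $r=\lfloor x\rfloor$, we have

$$\varphi_w(y+1)\ge\Big(1+\frac w{r+k+1}\Big)\varphi_w(y)$$

at all integers $0\le y\le r+k$, and hence at all real $y$ in this range. Taking $y=x,\ldots,x+k-1$ gives the required factor.

Finally, split a set $X\subset\mathbb Z^{w+1}$ according to the sum of the coordinates. The parts remain disjoint after $kE$ is added. Deleting one coordinate identifies each part with a subset of $\mathbb Z^w$, and $E$ with $\Delta$. The value of $r$ for a part is at most that for $X$, so summing over the parts proves the lemma.

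## Appendix B: Proof of Lemma 3

Write each slot as $t=t_*+m\sum_{j\ge0}t_jb^j$, with $0\le t_*<m$ and $0\le t_j<b$. The digits of group $a$ are $t_{a(w+1)},\ldots,t_{a(w+1)+w}$. Call $(t,a)$ *good* if they are all smaller than $b-k$.

Both sides of the desired inequality are invariant under translation of $T$. Translating by a uniformly random integer in $[0,mb^{G(w+1)})$ makes each of these digits uniform. We may therefore assume that at most a fraction $k(w+1)/b$ of the pairs $(t,a)$ with $t\in T$ are not good.

Let $T_a(t)$ be the class of elements of $T$ that agree with $t$ in $t_*$ and in all digits outside group $a$. If $(t,a)$ is good, adding an element of $kD_a$ causes no carry. It simply adds an element of $kE$ to the digit vector of group $a$. The good parts of distinct classes thus have disjoint sumsets. Since $\Psi$ is nonincreasing,

$$|T+kD_a|\ge\sum_{t\in T:\ (t,a)\text{ good}}\Psi(\ln|T_a(t)|).$$

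Applying the hypothesis to a single point shows that $\Psi\le R$. For independent uniform $t\in T$ and $a$, we obtain

$$\frac1{G|T|}\sum_a|T+kD_a|\ge\mathbb E\,\Psi(\ln|T_a(t)|)-\frac{Rk(w+1)}b.$$

For fixed $a$, the mean of $\ln|T_a(t)|$ is the conditional entropy of the digits of group $a$, given $t_*$ and all other digits. By the chain rule, and because conditioning cannot increase entropy, these $G$ entropies sum to at most $\ln|T|$. Jensen's inequality completes the proof.

## Appendix C: Proof of Lemma 4

We use two standard facts. First, a graph of maximum degree at most $d\ge1$ has at most $(ed)^j$ connected sets of $j$ vertices containing a given vertex. Second, the local lemma [26] applies to finitely many events determined by independent variables. If there are weights $x_A\in(0,1)$ with $\Pr(A)\le x_A\prod(1-x_{A'})$, where the product is over the other events sharing a variable with $A$, then all the events can be avoided.

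A given fiber is entered in a given slot by at most $NRk$ routes. Each route therefore equals or conflicts with at most

$$C=NRk^2\le NR^3\le NM^{3/20}$$

routes. Mark every route independently with probability $1/C$. Keep a route if it is marked and no conflicting route is marked. The kept routes form a table, and each route is kept with probability at least $1/(eC)$.

Whether a route is kept depends on at most $C$ marks, and each mark affects at most $C$ routes. From any $j$ routes we can thus select at least $j/C^2$ that depend on disjoint sets of marks. Consequently,

$$\Pr(\text{none of these }j\text{ routes is kept})\le\exp\big(-j/(eC^3)\big). \tag{9}$$

Let $\Gamma_0$ be the bipartite graph of all routes. Its degrees are at most $NGR\le M^2$. We define two types of bad events, each with a *support* $X$ of sources.

*Type 1.* Let $1\le|X|\le n$, and let $Y$ be a set of fewer than $(1+\eta)|X|$ slots such that $X\cup Y$ is connected in $\Gamma_0$. The event is that every kept route from $X$ ends in $Y$. The set $T$ of arrival slots of $X$ satisfies $|X|/N\le|T|\le n$. By (3), the number of routes from $X$ ending outside $Y$ is at least

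$$\sum_a\big(|T+kD_a|-|Y|\big)\ge\eta G|X|.$$

By (9), the event has probability at most $\exp(-M^{1/3}|X|)$ for large $M$.

*Type 2.* Let $X=\{v\}$. The event is that $v$ violates (ii). Select one route from $v$ in each group $a<\sqrt M$. These routes are kept independently, and the expected number kept is at least $M^{7/20}/(eN)\ge8M^{1/3}$ for large $M$. By Chernoff's inequality, the event has probability at most $\exp(-M^{1/3})$.

Give an event with support size $s$ the weight $\exp(-M^{1/3}s/2)$. Since $|X\cup Y|<3s$, at most $M^{7s}$ such events have a given source in their support. The total weight of the events whose support contains a given source is therefore at most $M^{-3}$ for large $M$.

The marks affecting the routes of one source affect routes of at most $GRC^2\le M^2$ sources. Hence the events that share a mark with an event of support size $s$ have total weight at most $s/M$. The condition of the local lemma follows from

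$$e^{-M^{1/3}s}\le e^{-M^{1/3}s/2}\,e^{-2s/M}.$$

Thus every finite family of bad events can be avoided. Each event depends on finitely many marks, so by compactness one marking avoids them all.

The resulting table satisfies (ii). If a set $X$ violated (i), then so would the sources $X'$ of some component of $X\cup\Gamma(X)$. The Type 1 event for $(X',\Gamma(X'))$ would then occur, a contradiction.

## Appendix D: Proof of Lemma 5

When $v$ is handled, every set of at most $n$ sources, none earlier than $v$, has nonnegative surplus. This is true initially, and (R2) preserves it.

The surplus is submodular. If $X$ and $X'$ are tight and each has size at most $n/2$, then

$$0\le\sigma(X\cup X')\le\sigma(X)+\sigma(X')-\sigma(X\cap X')\le0,$$

so their union is tight.

Every inadmissible $y\in\Gamma(v)\setminus U$ lies in $\Gamma(X_y)$ for some tight set $X_y$. The surplus is additive over the components of $X_y\cup\Gamma(X_y)$ and nonnegative on each. We may therefore assume that $X_y\cup\Gamma(X_y)$ is connected. It is joined to $v$ through $y$.

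If some $X_y$ has more than $n/2$ elements, then (i) holds. Otherwise form the union of the sets $X_y$, adding one at a time and stopping if the size exceeds $n/2$. Each union formed is tight. If we stop, then (i) holds.

If we do not stop, the full union $X$ has $|X|+1\le n$, and $U\cup\Gamma(X)$ contains all inadmissible slots. Since $\sigma(X\cup\{v\})\ge0=\sigma(X)$, the source $v$ has a neighbor outside $U\cup\Gamma(X)$. This neighbor is admissible, so (ii) holds.

## Appendix E: Proof of Lemma 6

Fix an output, and suppose that the event occurs for a packet of this output. Consider all slots, past or future, that the output has assigned by (R1) or (R2) at that moment. Call a maximal interval of assigned slots a *run*. By (R1), a packet that did not overflow arrives and departs in the same run. The arrival slot of a packet that did overflow lies in a run of length at least $m$.

Let $O$ consist of $v$ and the sources that booked the slots of $W\cap U$, so that $|O|=|W\cap U|+1$. Let $T$ be the smallest union of runs with the following two properties:

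- It contains the arrival slots of $O$.
- Whenever it contains a booked slot, it contains the arrival slot of the packet that booked it.

Every run in $T$ has length at least $m$. The slots of $T$ are assigned to distinct packets, all of which arrived in $T$. Hence at least $|T|$ packets for this output arrive in $T$.

Divide time into blocks $[jQ,(j+1)Q)$, and let $\mathcal T$ be the set of blocks that meet $T$. A run of length $\ell\ge KQ$ meets at most $\ell/Q+2\le\ell/(\rho'Q)$ blocks. Therefore

$$\text{at least }\rho'Q|\mathcal T|\text{ packets for this output arrive in the blocks of }\mathcal T. \tag{10}$$

We next count the possible sets $\mathcal T$. The set $W\cup O$ is connected in $\Gamma$, and all route delays are multiples of $Q$. Thus the arrival slots of $O$ are congruent modulo $Q$, which gives $|O|\le N|\mathcal T|$. With $\kappa=3N/\eta$, (4) implies

$$s\le|W|\le\kappa|\mathcal T|.$$

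Join two blocks if they are consecutive or if one is the translate of the other by a route delay. This fixed graph has degrees at most $2+2GR\le M^2$. Add to $\mathcal T$ the blocks in which the vertices of $W$ lie. By the construction of $T$, the resulting set is connected and contains the block of $v$. It has at most $(\kappa+1)|\mathcal T|$ elements. Hence, for large $M$, a set $\mathcal T$ of size $j$ belongs to a deterministic family of at most

$$\sum_{i\le(\kappa+1)j}(2eM^2)^i\le M^{3(\kappa+1)j}$$

sets.

Put $\theta=(\rho'-\rho)^2/N^2$. For each fixed set of $j$ blocks, Hoeffding's inequality bounds the probability of (10) by $e^{-2\theta Qj}$. Summing over outputs and sets, and using $Q/\ln M\to\infty$, we obtain

$$L\sum_{j\ge\lceil s/\kappa\rceil}M^{3(\kappa+1)j}e^{-2\theta Qj}\le e^{-\theta Qs/\kappa}$$

for large $M$. The lemma follows with $c=\theta/\kappa$.

## Appendix F: Proof of the Delay Bound in Theorem 1

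Let $v$ have arrival slot $t$, and put $t_1=\max\{0,t-M\}$. For a given output, let $A[s,t)$ count its arrivals in $[s,t)$. The ideal backlog at the start of slot $t$ is $\max_{0\le s\le t}(A[s,t)-(t-s))$. By Hoeffding's inequality and a union bound, it has an exponential tail, uniformly in $t$.

Let $\mathcal G$ be the event that the following hold at every output:

1. No packet arriving in $[t_1,t]$ overflows.
2. No slot in $[t_1,t+m]$ is ever booked.
3. If $t_1>0$, then $A[t_1,t)\le\rho'M$, and the ideal backlog at $t_1$ is at most $(1-\rho')M$.

Lemma 6, with $W$ a single source, bounds the overflow probability of each source by $e^{-cQ}$. A slot can be booked by at most $M^2$ sources. Condition 3 fails with probability $e^{-\Omega(M)}$. Hence $\Pr(\mathcal G^c)\le e^{-\Omega(Q)}$.

Under conditions 1 and 2, (R1) acts on $[t_1,t]$ as a non-idling FIFO queue, with initial backlog less than $m\le(1-\rho')M$. If $t_1=0$, it coincides with the ideal queue. Otherwise, a queue with backlog $q_0$ at $t_1$ has backlog

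$$\max\Big\{q_0+A[t_1,t)-M,\ \max_{t_1<s\le t}\big(A[s,t)-(t-s)\big)\Big\}$$

at $t$. In both systems the first term is nonpositive, by condition 3. The second term is nonnegative and common to both. Thus $\xi_v=0$ on $\mathcal G$.

On $\mathcal G^c$, bound $\xi_v$ by the sum of the two delays. By the Cauchy–Schwarz inequality, the ideal delay contributes $e^{-\Omega(Q)}$ to $\mathbb E\,\xi_v$. The actual delay is always $e^{O(M)}$, and it is $e^{O(\sqrt M)}$ unless the packet uses a group $a\ge\sqrt M$.

In that case, Lemma 4(ii) and (R2) show that at least $M^{1/3}$ slots of $\Gamma(v)$ were inadmissible. By Lemma 5, the set (5) then has at least $\min\{n/2,M^{1/3}\}=M^{1/3}$ elements. By Lemma 6, this has probability at most $e^{-cM^{13/12}}$. Altogether,

$$\mathbb E\,\xi_v\le e^{O(\sqrt M)-\Omega(M^{3/4})}+e^{O(M)-cM^{13/12}}=e^{-\Omega(M^{3/4})}.$$

## Appendix G: Proof of Lemma 9

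Put $d_0=0$. For each $y\in rS$, choose the lexicographically smallest nonnegative integer vector $(x_0,\ldots,x_M)$ with $\sum x_i=r$ and $\sum x_id_i=y$. Let $V_r$ be the set of chosen vectors. Then $|rS|=|V_r|\le\binom{M+r}M$.

If $x\in V_{r+1}$ and $x_i>0$, then $x-e_i\in V_r$. Otherwise, adding $e_i$ to a smaller representation would contradict the choice of $x$. Therefore

$$(r+1)|V_{r+1}|=\sum_{i=0}^M\sum_{x\in V_{r+1}}x_i\le\sum_{i=0}^M\sum_{x'\in V_r}(x_i'+1)=(r+M+1)|V_r|,$$

which proves the lemma.
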